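# Min-Max Optimization of Nonconvex Long-Run Average-Flow Costs: When Memory Is Needed

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study continuous-time flow networks with polytopic capacity and demand sets, where the cost is the upper limit of a function of the running average flow. Bauso, Blanchini and Pesenti proved that for convex costs a memoryless piecewise-affine strategy is min-max optimal. We replace convexity by a necessary and sufficient condition. Let $\Gamma\in C^\infty(\mathbb R^d)$, and consider the costs obtained by applying $\Gamma$ to an affine image of the average flow and adding linear arc charges. Memoryless strategies are optimal for all these costs on all networks exactly in three cases: $\Gamma$ is convex; $\Gamma$ is concave; or, up to a linear term, $\Gamma$ is a function $g$ of one linear form, and wherever $g''<0$ the tangent lies above $g$ on at least one side. In every other case memory strictly helps, for some such cost, on one fixed six-arc network. We also classify the families of continuous arc costs for which memory is useless, show that bounded buffers do not change the optimal value when capacity is strictly sufficient, and compute the value with memory for costs that depend quasi-convexly on one linear function of the flow.

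## I. INTRODUCTION

This work belongs to the study of robust control of network flows under unknown but bounded demand. Its starting point is [1], where the manager pays a convex function of the long-run average flow and demand. The main theorem there [1, Theorem 2] says that strategies with memory, memoryless strategies and one-shot decisions have the same min-max cost.

Convexity excludes economies of scale, S-shaped tariffs, and products of a price and a volume. We ask how far the conclusion of [1] extends, and we determine its exact range for smooth costs. We use the lim-sup criterion of [1, Remark 4], which admits every bounded demand. We also treat the version in which the demand must have an average.

The closest general theory is Blackwell's approachability [4]. Approachable sets, convex or not, are described by an invariance property [12], [3]. With bounded memory, a set is approachable only if it contains a convex approachable set [7]; see [13] for games on graphs. Convex targets and their complements appear in [6], and games with ordered moves in [8]. The recent paper [2] gives algorithms and rates for convex functions of the average. To our knowledge, these works do not identify the costs for which unrestricted memory never improves on a memoryless rule.

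Our main result, Theorem 2, is such a classification for smooth functions on $\mathbb R^d$, with affine substitutions and linear charges allowed. The convex class is that of [1]. The concave class follows from Blackwell's projection argument, and we claim no novelty for that step. The new parts are a third class, which includes all smooth S-shaped functions of one aggregate flow, and the proof that there is no fourth. The plan of the converse, which treats a saddle and the one-dimensional case separately, resembles that of Roos [10] for a different question on Hamilton–Jacobi equations.

Section II states the problem, and Section III proves the classification. Section IV deals with buffers. Section V drops smoothness for two families of costs. Section VI gives an example with exact values.

## II. PROBLEM DESCRIPTION

The flow $u$ and the demand $w$ satisfy
$$Bu(t)=w(t),\qquad u(t)\in\mathcal U,\qquad w(t)\in\mathcal W,\qquad t\ge0, \tag{1}$$
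where $\mathcal U\subset\mathbb R^m$ and $\mathcal W\subseteq B\mathcal U$ are polytopes and $B$ has full row rank. All signals are Borel measurable. We write $Av_T[f]=\frac1T\int_0^Tf(t)\,dt$.

*Definition 1:* A *strategy* $\Phi$ assigns to each demand a flow satisfying (1), so that demands which agree on $[0,t]$ receive flows which agree on $[0,t]$. It is *memoryless* if $u(t)$ is a fixed Borel function of $w(t)$.

*Assumption 1:* The cost $\Psi:\mathcal U\times\mathcal W\to\mathbb R$ is continuous.

Put $\psi(u)=\Psi(u,Bu)$ on $Z=\{u\in\mathcal U:Bu\in\mathcal W\}$, and
$$J(\Phi,w)=\limsup_{T\to\infty}\Psi(Av_T[u],Av_T[w]).$$
We compare four values.

- $\Psi_M=\inf_\Phi\sup_wJ(\Phi,w)$ is the value with memory.
- $\Psi_{ML}$ is the same with $\Phi$ memoryless.
- $\Psi_A$ is the same as $\Psi_M$, with $w$ restricted to demands for which $Av_T[w]$ converges.
- $\Psi_S=\sup_{w\in\mathcal W}\min\{\psi(u):u\in\mathcal U,\ Bu=w\}$ is the static value.

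Constant demands give the first inequality below, and the others are immediate:
$$\Psi_S\le\Psi_A\le\Psi_M\le\Psi_{ML}. \tag{2}$$

*Remark 1:* Each value is monotone in $\psi$ and commutes with adding a constant or multiplying by a positive constant. Hence a strict inequality between two values survives these operations, and survives small uniform perturbations of $\psi$.

*Definition 2:* Given $\Gamma:\mathbb R^d\to\mathbb R$, a *$\Gamma$-cost* is a cost $\Gamma(Cu+b)+c^\top u$, with $C$, $b$, $c$ arbitrary.

Since $w=Bu$, this form allows dependence on the demand.

*Definition 3:* A function $g\in C^2(\mathbb R)$ is *one-sided* if, whenever $g''(z_0)<0$, the inequality
$$g(z)\le g(z_0)+g'(z_0)(z-z_0)$$
holds for all $z\le z_0$ or for all $z\ge z_0$.

A $C^2$ function that is successively concave, convex and concave is one-sided, and any of the three pieces may be absent. Thus $z^3$ and $\tanh z$ are one-sided. So is $\sin z$, whereas $z^4-z^2$ fails at $z_0=0$.

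*Problem 1:* Find the functions $\Gamma$ such that $\Psi_M=\Psi_{ML}$ for every system (1) and every $\Gamma$-cost.

### A. A motivating example

*Example 1:* The network $\mathcal N$ has four demand nodes. Nodes 1 and 2 are each supplied by two parallel arcs, and nodes 3 and 4 by one arc:
$$u_1^++u_1^-=w_1,\qquad u_2^++u_2^-=w_2,\qquad u_3=w_3,\qquad u_4=w_4 .$$
Take $\mathcal U=[0,1]^6$ and $\mathcal W=\Delta_4$, where $\Delta_K$ is the unit simplex with vertices $e_1,\dots,e_K$. The manager chooses $v_k=u_k^+-u_k^-$, subject to $|v_k|\le w_k$ for $k=1,2$.

Suppose the cost is the product of two affine functions of the average flow, such as a price and a volume, plus linear charges. We shall see that memory can strictly reduce the worst-case cost. For an S-shaped function of one such quantity plus linear charges, it cannot.

## III. MIN-MAX OPTIMALITY

### A. Solution to the memoryless problem

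Let $w^{(1)},\dots,w^{(K)}$ be the vertices of $\mathcal W$, and put $F_k=\{u\in\mathcal U:Bu=w^{(k)}\}$. A triangulation of $\mathcal W$ gives the following standard fact [1, Lemma 1].

**Lemma 1:** There is a continuous piecewise-affine map $\alpha:\mathcal W\to\Delta_K$ with $\sum_k\alpha_k(w)w^{(k)}=w$.

Any choice of $u^{(k)}\in F_k$ therefore defines the memoryless strategy
$$\Phi_{PWA}(w)=\sum_k\alpha_k(w)u^{(k)}. \tag{3}$$
The next formula is the counterpart of the finite-memory results in [7], [13].

**Theorem 1:** Under Assumption 1,
$$\Psi_{ML}=\min_{u^{(k)}\in F_k}\ \max_{\alpha\in\Delta_K}\ \psi\Big(\sum_k\alpha_ku^{(k)}\Big), \tag{4}$$
and (3), built from a minimizer, attains this value. The value is unchanged if demands must have an average.

*Proof:* Under (3), all running averages lie in the convex hull of the $u^{(k)}$. Conversely, let $\Phi$ be memoryless. A periodic demand that spends a fraction $\alpha_k$ of the time at $w^{(k)}$ produces the average flow $\sum_k\alpha_k\Phi(w^{(k)})$. The extrema exist by compactness. ∎

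### B. Costs for which memory is useless

Call a nonempty compact set $S\subseteq Z$ *invariant* if, for all $s\in S$, all $k$ and all $\theta\in[0,1]$, some $u\in F_k$ satisfies $(1-\theta)s+\theta u\in S$.

Suppose a $C^1$ function $\chi$ has a local maximum on an invariant set $S$ at $s$. Letting $\theta\to0$ and using compactness of $F_k$, we obtain
$$\text{for every }k\text{ there is }u^{(k)}\in F_k\text{ with }\nabla\chi(s)^\top(u^{(k)}-s)\le0. \tag{5}$$
The following lemma adapts the characterization of approachable sets [4], [12], [3] to system (1).

**Lemma 2:** $\Psi_M=\inf\{\max_S\psi:\ S\text{ invariant}\}$.

*Proof:* Let a strategy have worst-case cost less than $c$. We claim that there is a demand history on some $[0,T_0)$, $T_0\ge1$, all of whose continuations satisfy $\psi(Av_T[u])\le c$ for all $T\ge T_0$. Otherwise we could repeatedly extend the history to one time unit beyond a violation. This would produce a demand with cost at least $c$.

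Let $S$ be the set of limits of sequences $Av_{T_j}[u_j]$, where $T_j\to\infty$ and each $u_j$ is the response to a continuation of that history. Then $S$ is nonempty and compact, and $\psi\le c$ on $S$.

Take such a sequence converging to $s$, and let $0<\theta<1$. Follow the $j$th demand until $T_j$, and then hold $w^{(k)}$ until $T_j/(1-\theta)$. The average flow over the added interval lies in $F_k$. Along a subsequence it converges to some $u\in F_k$, and $(1-\theta)s+\theta u\in S$. The case $\theta=1$ follows by compactness. Thus $S$ is invariant.

Conversely, let $S$ be invariant. At each integer time $j\ge1$, let $s_j$ be a point of $S$ nearest to $\xi_j=Av_j[u]$. By (5) with $\chi=-\|\xi_j-\cdot\|^2$, there are $u^{(k)}\in F_k$ with $(\xi_j-s_j)^\top(u^{(k)}-s_j)\le0$. Apply (3) with these flows on $[j,j+1)$. Expanding $\|\xi_{j+1}-s_j\|^2$ gives
$$(j+1)^2\operatorname{dist}(\xi_{j+1},S)^2\le j^2\operatorname{dist}(\xi_j,S)^2+(\operatorname{diam}Z)^2.$$
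So the running average approaches $S$, and the cost is at most $\max_S\psi$. ∎

**Lemma 3:** a) If a closed convex set $D\subseteq\mathbb R^m$ misses an invariant set, then it misses $\operatorname{conv}\{u^{(1)},\dots,u^{(K)}\}$ for some $u^{(k)}\in F_k$.

b) If $\psi$ is quasi-concave, then $\Psi_M=\Psi_{ML}$.

c) If $\psi$ is quasi-convex, then all four values in (2) coincide.

*Proof:* a) Assume $D\neq\emptyset$, and let $s\in S$, $e\in D$ be a nearest pair. By (5) with $\chi=-\|e-\cdot\|^2$, the half-space $(e-s)^\top(u-s)\le0$ meets every $F_k$. On $D$ we have $(e-s)^\top(u-s)\ge\|e-s\|^2>0$.

b) For $S$ invariant and $c>\max_S\psi$, apply a) to $D=\{u\in Z:\psi(u)\ge c\}$. Then (4) gives $\Psi_{ML}\le c$. Conclude by Lemma 2.

c) As in [1], the maximum in (4) is attained at a vertex. Hence $\Psi_{ML}=\max_k\min_{F_k}\psi\le\Psi_S$. ∎

The next lemma provides the third class of costs.

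**Lemma 4:** Let $\psi(u)=g(z(u))+y(u)$, where $z,y$ are real affine functions and $g$ is one-sided. Then $\Psi_M=\Psi_{ML}$.

*Proof:* Let $S$ be invariant and $c>\max_S\psi$. By Lemma 2, it suffices to prove $\Psi_{ML}\le c$.

We work in the $(z,y)$-plane and keep the names $S$ and $F_k$ for the images of these sets. Put $G=c-g$, so that $y<G(z)$ on $S$. Let $I$ be a compact interval containing $z(Z)$ in its interior. By (4), it suffices to find a convex set that meets every $F_k$ and satisfies $y\le G(z)$ over $I$.

Let $\underline G$ be the convex envelope of $G$ on $I$. If $S$ misses the epigraph of $\underline G$, Lemma 3a) finishes the proof. Otherwise $S$ meets this epigraph over a component $(a,b)$ of $\{G>\underline G\}$. The envelope is affine on $[a,b]$. Subtracting that affine function from both $y$ and $G$, we may assume
$$G\ge0\text{ on }I,\qquad G(a)=G(b)=0,\qquad G>0\text{ on }(a,b).$$
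The compact set $S^+=\{(z,y)\in S:a\le z\le b,\ y\ge0\}$ is nonempty, and $a<z<b$ on it.

*Step 1: the shape of $G$.* Suppose that $z_1<z_2<z_3$ in $(a,b)$ satisfy $G''(z_1)<0$, $G''(z_2)>0$ and $G''(z_3)<0$. Let $\mathcal L$ be the set of $z\in[z_1,z_3]$ whose tangent is at most $G$ on $I\cap(-\infty,z]$. Define $\mathcal R$ in the same way with $I\cap[z,\infty)$.

Both sets are closed, and neither contains $z_1$ or $z_3$. They are disjoint, because a tangent that is at most $G$ on all of $I$ touches where $G=\underline G$. By one-sidedness, their union contains every point of $[z_1,z_3]$ where $G''>0$, including $z_2$.

By symmetry assume $\mathcal L\ne\emptyset$, and let $\zeta=\min\mathcal L$. A short interval to the left of $\zeta$ misses $\mathcal L\cup\mathcal R$, so $G''\le0$ there. On this interval $G$ is at most its tangent at $\zeta$ by concavity, and at least that tangent because $\zeta\in\mathcal L$. So the two coincide, and the interval lies in $\mathcal L$, a contradiction.

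Consequently there are $a\le i_1\le i_2\le b$ such that $G$ is convex on $[a,i_1]$, concave on $[i_1,i_2]$ and convex on $[i_2,b]$.

*Step 2: two bounding lines.* Let $(z^*,y^*)$ be a highest point of $S^+$. Maximize
$$\frac{y-G(\zeta)}{z-\zeta}\qquad\text{over }(z,y)\in S^+,\quad a\le\zeta<z\le z^*.$$
The quotient is nonnegative for $\zeta=a$. It is negative when $z-\zeta$ is small, uniformly on $S^+$. Hence a maximum $p\ge0$ is attained, at $\zeta_L$ and $(z_L,y_L)$, say. Let $\ell_L$ be the line of slope $p$ through $(\zeta_L,G(\zeta_L))$ and $(z_L,y_L)$. We claim that
$$\ell_L\le G\quad\text{on }I\cap(-\infty,\max\{z_L,i_1\}], \tag{6}$$
$$y\le\ell_L(z)\quad\text{for }(z,y)\in S\text{ with }\zeta_L<z\le b. \tag{7}$$

On $[a,z_L]$, (6) follows from the maximality of $p$. To the left of $a$ we have $\ell_L\le\ell_L(a)\le0\le G$. If $z_L<i_1$, then $G-\ell_L$ is convex on $[a,i_1]$, zero at $\zeta_L$ and positive at $z_L$. It therefore stays positive on $[z_L,i_1]$.

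For (7), the case $y<0$ follows from $\ell_L(z)\ge G(\zeta_L)\ge0$. The case $y\ge0$, $z\le z^*$ follows from maximality. If $z>z^*$, then $y\le y^*\le\ell_L(z^*)\le\ell_L(z)$.

The mirror construction gives a line $\ell_R$ of slope $q\le0$ through a point $(z_R,y_R)\in S^+$, with $z^*\le z_R<\zeta_R\le b$. It satisfies the mirror images of (6) and (7).

*Step 3: a convex set meeting every $F_k$.* Let $S_0=S\cap\{z_L\le z\le z_R\}$. Define $\phi$ as $\ell_L$ to the left of $z_L$, as the upper boundary of $\operatorname{conv}S_0$ on $[z_L,z_R]$, and as $\ell_R$ to the right of $z_R$. By (7) and its mirror image, $\phi$ is concave and $\phi\le\min\{\ell_L,\ell_R\}$. Let $P=\{y\le\phi(z)\}$.

Every closed half-plane containing $P$ has the form $y-rz\le\beta$ with $q\le r\le p$. Let $s$ maximize $y-rz$ on $S_0$. For points of $S$ with $\zeta_L<z<z_L$, (7) gives
$$y-rz\le\ell_L(z)-rz\le y_L-rz_L,$$
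and similarly on the right. Thus $s$ is a local maximizer on $S$. By (5), applied at a preimage of $s$, the half-plane meets every $F_k$. No $F_k$ can therefore be strictly separated from $P$, so $P$ meets every $F_k$.

*Step 4: $\phi\le G$ on $I$.* By (6) and its mirror image, only $z\in[z_L,z_R]\cap[i_1,i_2]$ remains. The point $(z,\phi(z))$ lies on a possibly degenerate segment of the graph of $\phi$ with endpoints in $S_0$. Cut this segment down to the strip over $[i_1,i_2]$. Each new endpoint belongs to $S_0$ or lies over $i_1$ or $i_2$, so it satisfies $y\le G(z)$. Since $G$ is concave on $[i_1,i_2]$, so does the whole cut segment. ∎

### C. A configuration in which memory helps

On $\mathcal N$, three worst-case averages can impose incompatible requirements on a memoryless rule. A controller with one integrator can meet all three.

**Lemma 5:** Let $H(w,v)$ be $C^1$ on $\mathbb R^4\times\mathbb R^2$. Suppose that $H(w,0)\le0$ on $\Delta_4$, with equality exactly at three points $\omega^0,\omega^1,\omega^2$ such that
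$$\omega^0_1,\omega^0_2>0,\qquad \omega^1_1>0=\omega^1_2,\qquad \omega^2_2>0=\omega^2_1. \tag{8}$$
Suppose also that
$$\partial_{v_k}H(\omega^0,0)=1,\qquad \partial_{v_k}H(\omega^k,0)<0,\qquad k=1,2. \tag{9}$$
Then the cost $H(w,\delta v)$ on $\mathcal N$ has $\Psi_M<\Psi_{ML}$ for all small $\delta>0$.

*Proof:* Put $L(w,v)=\nabla_vH(w,0)^\top v$. Uniformly over feasible $(w,v)$,
$$H(w,\delta v)=H(w,0)+\delta L(w,v)+o(\delta).$$

In (4), a choice of vertex flows gives $v=(s_1w_1,s_2w_2)$ with $|s_k|\le1$. If $s_k\le0$ for some $k$, then $L\ge0$ at $\omega^k$. Otherwise $L>0$ at $\omega^0$. Hence $\Psi_{ML}\ge-o(\delta)$.

Now let $\hat w_k=w_k/\omega^0_k$ and $\kappa=\frac13\min\{\omega^0_1,\omega^0_2\}$. Use the strategy
$$\dot\rho=\hat w_1-\hat w_2,\quad \rho(0)=0,\qquad v_1=\kappa(2\operatorname{sgn}\rho-1)\hat w_1,\qquad v_2=-\kappa(2\operatorname{sgn}\rho+1)\hat w_2. \tag{10}$$
It satisfies $|v_k|\le w_k$. Since $\frac d{dt}|\rho|=\dot\rho\operatorname{sgn}\rho$ almost everywhere, all running averages lie in the compact set
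$$\mathcal M=\big\{(w,v):\ w\in\Delta_4,\ |v_k|\le w_k,\ v_1+v_2=\kappa\big(2|\hat w_1-\hat w_2|-\hat w_1-\hat w_2\big)\big\}.$$
At a point of $\mathcal M$ with $w=\omega^0$, we have $L=-2\kappa$. At a point with $w=\omega^1$, we have $v_2=0$ and $v_1>0$, so $L<0$. The case $w=\omega^2$ is symmetric.

By compactness, $\min\{H(w,0),L(w,v)\}\le-\eta$ on $\mathcal M$ for some $\eta>0$ independent of $\delta$. As $H(w,0)\le0$ and $L$ is bounded, this gives $\Psi_M\le-\eta\delta+o(\delta)$. ∎

**Lemma 6:** Let $\Gamma(z)=z_1z_2$, or let $\Gamma=g\in C^\infty(\mathbb R)$ with $g$ not one-sided. Then some $\Gamma$-cost on $\mathcal N$ has $\Psi_M<\Psi_{ML}$.

*Proof:* It suffices to find affine maps $z(w)$, $y(w)$ with two properties:

- $h(w)=\Gamma(z(w))+y(w)$ is nonpositive on $\Delta_4$ and has exactly three zeros there, which satisfy (8);
- $\nabla\Gamma(z(\omega^k))\ne\nabla\Gamma(z(\omega^0))$ for $k=1,2$.

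Indeed, we can then choose vectors $d_k$ and scalars $c_k$ with
$$\nabla\Gamma(z(\omega^0))^\top d_k+c_k=1,\qquad \nabla\Gamma(z(\omega^k))^\top d_k+c_k=-1,$$
and apply Lemma 5 to $H=\Gamma(z(w)+v_1d_1+v_2d_2)+y(w)+c_1v_1+c_2v_2$.

For $\Gamma=z_1z_2$, take
$$z(w)=(w_1-w_2+3w_4-3w_3,\ w_2-w_1),\qquad y(w)=-w_3-w_4.$$
Using $\sum_kw_k=1$, we find
$$h(w)=-(w_1-w_2-w_3+w_4)^2-2w_1w_4-2w_2w_3-4w_3w_4. \tag{11}$$
The zeros are $\omega^0=\frac12(e_1+e_2)$, $\omega^1=\frac12(e_1+e_3)$ and $\omega^2=\frac12(e_2+e_4)$. Their images under $z$ are $(0,0)$, $(-1,-\frac12)$ and $(1,\frac12)$, where the gradients of $\Gamma$ are distinct.

Now let $g$ fail to be one-sided. There is a point $z_0$ with $g''(z_0)<0$ whose tangent $\ell$ is exceeded by $g$ on both sides. This condition is open in $z_0$. The derivative of $g(z)-\ell(z)$ with respect to $z_0$ is $-g''(z_0)(z-z_0)$, which is nonzero for $z\ne z_0$. By parametric transversality, we may choose $z_0$ so that all other zeros of $g-\ell$ are simple.

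Let $z_-<z_0<z_+$ be the nearest such zeros. Then $g-\ell<0$ on $(z_-,z_+)\setminus\{z_0\}$, and $g'(z_\pm)\ne g'(z_0)$. Take
$$z(w)=w_1z_-+w_2z_++(w_3+w_4)z_0,\qquad y(w)=-\ell(z(w))-w_3-w_4.$$
Then $h\le0$. Its zeros are $\omega^1=e_1$, $\omega^2=e_2$, and the point $\omega^0$ of the edge $[e_1,e_2]$ where $z(w)=z_0$. ∎

### D. Main theorem

We use two classical results about a complete connected $C^\infty$ hypersurface in $\mathbb R^{d+1}$, $d\ge2$.

- (Sacksteder [11]) If its sectional curvatures are nonnegative and not all zero, it is the boundary of a convex body, possibly unbounded.
- (Hartman–Nirenberg [5]) If its sectional curvatures all vanish, it is a cylinder over a plane curve, with parallel $(d-1)$-dimensional generators.

**Theorem 2:** For $\Gamma\in C^\infty(\mathbb R^d)$, the following are equivalent.

i) $\Psi_M=\Psi_{ML}$ for every system (1) and every $\Gamma$-cost.

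ii) $\Psi_M=\Psi_{ML}$ for every $\Gamma$-cost on $\mathcal N$.

iii) $\Gamma$ is convex, or $\Gamma$ is concave, or $\Gamma(z)=g(a^\top z)+b^\top z$ with $g$ one-sided.

When these conditions hold, the strategy of Theorem 1 is min-max optimal among all strategies.

Moreover, if $\Gamma$ is convex, the four values in (2) always coincide. If $\Gamma$ is not convex, some $\Gamma$-cost on a two-arc network has $\Psi_S\le\Psi_A<\Psi_M$.

*Proof:* Lemmas 3 and 4 give iii) ⇒ i) and the assertion for convex $\Gamma$. The implication i) ⇒ ii) is trivial. Two claims remain. Both use the fact that, for any $z_0$ and any matrix $E$,
$$\varepsilon^{-2}\big[\Gamma(z_0+\varepsilon Ez)-\Gamma(z_0)-\varepsilon\nabla\Gamma(z_0)^\top Ez\big]\ \longrightarrow\ \tfrac12z^\top E^\top\nabla^2\Gamma(z_0)Ez \tag{12}$$
uniformly on compact sets as $\varepsilon\to0$.

**Proof of the claim ii) ⇒ iii).** Suppose some Hessian $\nabla^2\Gamma(z_0)$ has eigenvalues of both signs. Choose a $d\times2$ matrix $E$ for which the limit in (12) is $z_1z_2$. Lemma 6 and Remark 1 then contradict ii). So the Hessian is semidefinite at each point, with a sign that may depend on the point.

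Let $d\ge2$. The graph of $\Gamma$ is a complete connected hypersurface, and its second fundamental form is proportional to the Hessian. By the Gauss equation, its sectional curvatures are nonnegative. If they are not all zero, Sacksteder's theorem shows that one side of the graph is convex. Then $\Gamma$ is convex or concave.

Otherwise, by the Hartman–Nirenberg theorem, the graph is invariant under translations by a $(d-1)$-dimensional subspace. This subspace contains no nonzero vertical vector. It is therefore the graph of a linear function $b^\top z$ over a hyperplane $a^\perp$. Hence $\Gamma(z)=g(a^\top z)+b^\top z$ with $a\ne0$ and $g$ smooth. For $d=1$ this form is automatic.

In this last case every $g$-cost is, up to a constant, a $\Gamma$-cost. By ii) and Lemma 6, $g$ is one-sided.

**Proof of the claim for nonconvex $\Gamma$.** We can make the limit in (12) equal to $-z^2$ with $z$ scalar. By Remark 1, it suffices to treat the cost $-u_1^2$ on the network
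$$u_1+u_2=w,\qquad |w|\le1,\qquad |u_1|\le2,\qquad |u_2|\le1.$$
We must have $u_1\ge0$ at $w=1$ and $u_1\le0$ at $w=-1$. So (4) and Lemma 3b) give $\Psi_M=\Psi_{ML}=0$.

Consider the strategy $u_1=w+\sigma$, $u_2=-\sigma$, starting from $\sigma=1$. At each integer time $j\ge1$, set $\sigma=1$ if $Av_j[w]>\frac12$, set $\sigma=-1$ if $Av_j[w]<-\frac12$, and otherwise leave $\sigma$ unchanged. If $Av_T[w]\to\bar w$, then $\sigma$ is eventually constant and $\sigma\bar w\ge-\frac12$. The average of $u_1$ thus converges to a number of modulus at least $\frac12$. Hence $\Psi_A\le-\frac14$. ∎

*Remark 2:* Theorem 2 separates the two conclusions of [1, Theorem 2]. Among smooth $\Gamma$, equality with the static value characterizes convexity, while optimality of memoryless strategies holds for the larger class iii). If demands are required to have an average, only the convex class remains, since $\Psi_{ML}$ is unchanged by that restriction and $\Psi_A$ can be smaller.

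## IV. THE CASE OF NETWORKS WITH BUFFERS

Replace the balance equation by $\dot x=Bu-w$. The level $x$ starts at a known point of a compact convex set $\mathcal X$ with $0\in\operatorname{int}\mathcal X$. It must stay in $\mathcal X$, and eventually in $\varepsilon\mathcal X$ for a given $\varepsilon>0$. As in [1], assume $\mathcal W\subset\operatorname{int}(B\mathcal U)$. Let $\Psi_B$ be the resulting inf-sup of $J$ over causal strategies. The equality of values in [1, Theorem 3] has the following extension.

**Theorem 3:** For every continuous cost, $\Psi_B=\Psi_M$. In particular, Theorem 2 holds with $\Psi_B$ in place of $\Psi_M$ in the implication iii) ⇒ i), for systems satisfying the assumptions of this section.

*Proof:* For large $T_0$ we have $\mathcal W-x(0)/T_0\subset B\mathcal U$. Using Lemma 1 for this translated polytope, impose $Bu=w-x(0)/T_0$ on $[0,T_0)$. This moves $x$ along a segment to $0$. Afterwards use any strategy for (1). The transient does not affect $J$, so $\Psi_B\le\Psi_M$.

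Conversely, take a strategy with buffers whose worst-case cost is less than $c$. Construct $S$ as in Lemma 2, with $\Psi(Av_T[u],Av_T[w])$ in place of $\psi(Av_T[u])$. Over any interval of length $T$, the average of $Bu-w$ has norm at most $\operatorname{diam}(\mathcal X)/T$. Hence $S\subseteq Z$ and $\psi\le c$ on $S$. The added intervals in that proof have lengths tending to infinity, so the limits of their average flows still lie in $F_k$. Thus $S$ is invariant, and $\Psi_M\le c$. ∎

## V. MEMORY VERSUS MEMORYLESS OPTIMALITY FOR NONSMOOTH COSTS

We first consider sums of arc costs. By a *ring* we mean a cycle with arbitrarily oriented arcs. Its matrix $B$ is the incidence matrix with one row deleted, and $\mathcal U=\prod_i[0,\bar u_i]$.

**Theorem 4:** Let $\mathcal G$ be a nonempty family of continuous functions on $[0,\infty)$. Consider the costs $\sum_ig_i(u_i)$ with $g_i\in\mathcal G$. The following are equivalent.

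i) $\Psi_M=\Psi_{ML}$ for all these costs and all systems (1) with $\mathcal U\subset\mathbb R^m_+$.

ii) The same holds for all rings in which $\mathcal W$ is a tetrahedron.

iii) All members of $\mathcal G$ are convex, or all are concave.

*Proof:* By Lemma 3, only ii) ⇒ iii) needs proof. Suppose $\mathcal G$ contains a nonconcave $g_+$ and a nonconvex $g_-$, possibly equal.

Let $h$ be the quadratic form on the right of (11). Apply Lemma 5 to
$$H=h(w)+(v_1+v_2)(w_1+w_2-3w_3-3w_4).$$
This cost depends on $v$ only through $\tau=v_1+v_2$. Renaming the demand $\alpha$, we obtain a homogeneous quadratic cost $Q(\alpha,\tau)$ with $\Psi_M<\Psi_{ML}$ for the system
$$\alpha\in\Delta_4,\qquad|\tau|\le\alpha_1+\alpha_2. \tag{13}$$
The squares $(\tau+l(\alpha))^2$, with $l$ linear, span all quadratic forms. So we may write $Q=\sum_j\lambda_j(\tau+l_j(\alpha))^2$ with $\lambda_j\ne0$.

By the distributional criterion for convexity, there are smooth $\eta_\pm\ge0$, compactly supported in $(0,\infty)$, with $\int g_\pm\eta_\pm''=\pm1$. For small $z$,
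$$E_\pm(z):=\int[g_\pm(b+z)+g_\pm(b-z)]\,\eta_\pm(b)\,db=E_\pm(0)\pm z^2+o(z^2).$$
By Remark 1, for small fixed $r>0$, the cost $\sum_j|\lambda_j|E_{\operatorname{sgn}\lambda_j}\big(r(\tau+l_j(\alpha))\big)$ also has a strict gap. Replace the integrals by finite sums with positive rational weights, and clear denominators. The gap persists for a finite sum, with repetitions, of terms
$$g_i\big(b_i\pm r(\tau+l_i(\alpha))\big),\qquad g_i\in\mathcal G, \tag{14}$$
whose arguments are positive on (13).

Fix $b>r$ and add six terms, using any member of $\mathcal G$, with arguments
$$b+r(\tau+\alpha_k)\quad(k=1,\dots,4),\qquad b+r(\pm\tau+\alpha_3+\alpha_4).$$
Repeat the sum of the terms (14) often enough that these six bounded terms cannot close the gap.

Make each argument the flow of one arc of a ring. Orient the arc clockwise if $\tau$ has a positive coefficient, and counterclockwise otherwise. Varying $\tau$ adds a circulation, and circulations form $\ker B$. Hence $w=Bu$ is an affine function of $\alpha$ alone.

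This function is injective on $\Delta_4$. Indeed, if two values of $\alpha$ give flows differing by a circulation, the first four added arcs force all coordinates of their difference to be equal, hence zero. Let $\mathcal W$ be the image tetrahedron.

Give the last two arcs capacity $b+r$, and all others large capacities. The constraints are then exactly (13), so this ring violates ii). ∎

When the flow enters the cost through one scalar, the value with memory can also be given by a static formula. The inner choice in (4) must serve all averages $\alpha$ at once. With memory, it need serve only two at a time.

**Theorem 5:** Let $\psi(u)=\varphi(a^\top u,Bu)$, where $\varphi$ is continuous on the image of $Z$ and quasi-convex in its first argument. Then
$$\Psi_M=\max_{\alpha,\beta\in\Delta_K}\ \min_{u^{(k)}\in F_k}\ \max\Big\{\psi\Big(\sum_k\alpha_ku^{(k)}\Big),\ \psi\Big(\sum_k\beta_ku^{(k)}\Big)\Big\}. \tag{15}$$
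Some strategy satisfies $\psi(Av_T[u])\le\Psi_M$ for every demand and every $T>0$. In particular, this applies whenever $\dim\ker B=1$ and $\Psi$ is quasi-convex in $u$ alone.

*Proof:* Denote the right side of (15) by $V$. Write $a^\top F_k=[l_k,h_k]$, and let $\sigma$ be the support function of the box $\prod_k[l_k,h_k]$. For a level $c$, put
$$[m(\alpha),M(\alpha)]=\Big\{y\in[l^\top\alpha,h^\top\alpha]:\ \varphi\Big(y,\sum_k\alpha_kw^{(k)}\Big)\le c\Big\}.$$
When all these intervals are nonempty, extend $m$ and $M$ to $\mathbb R^K_+$ by positive homogeneity. We shall use the condition
$$m(x)-M(x')\le\sigma(x-x')\qquad\text{for all }x,x'\in\mathbb R^K_+. \tag{16}$$

**Proof of the claim $\Psi_M\le V$.** Take $c=V$. For any $x,x'$, the definition of $V$ gives a point $\nu$ of the box with $m(x)\le\nu^\top x$ and $\nu^\top x'\le M(x')$. Thus (16) holds. Following McShane's extension formula [9], set
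$$f(x)=\inf_{x'\ge0}\,[M(x')+\sigma(x-x')].$$
Then $m\le f\le M$ and $f(x)-f(x')\le\sigma(x-x')$.

Let $x(t)=\int_0^t\alpha(w(s))\,ds$, with $\alpha(\cdot)$ from Lemma 1, and let $Y(t)=f(x(t))$. The function $Y$ is Lipschitz, $Y(0)=0$, and
$$l^\top\alpha(w(t))\le\dot Y(t)\le h^\top\alpha(w(t))\quad\text{almost everywhere}.$$
The two bounds are the values of $a^\top u$ under two strategies of the form (3). Interpolate between these two flows so that $a^\top u(t)$ is as close as possible to $\limsup_{j\to\infty}j[Y(t)-Y(t-1/j)]$. At $t=0$, or if the bounds coincide, take the first flow.

This rule is causal and measurable, and $a^\top u=\dot Y$ almost everywhere. Therefore $a^\top Av_T[u]=Y(T)/T$ lies between $m(x(T)/T)$ and $M(x(T)/T)$. Hence $\psi(Av_T[u])\le V$.

**Proof of the claim $\Psi_M\ge V$.** Let $S$ be invariant and $c=\max_S\psi$. By invariance, to a cumulative flow $Ts$ with $s\in S$ and $T\ge0$ we can add some $tu$, $u\in F_k$, and obtain a point of $(T+t)S$. Here $t\ge0$ and $k$ are arbitrary. Starting from $T=0$ shows that all intervals $[m(\alpha),M(\alpha)]$ are nonempty.

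Given $x,x'$, let $r$ be their componentwise minimum. First add the durations $r_k$. From the resulting point, continue once with the durations $x-r$ and once with $x'-r$. Comparing the two cumulative values of $a^\top u$ gives
$$m(x)-M(x')\le h^\top(x-r)-l^\top(x'-r)=\sigma(x-x').$$
So (16) holds.

If $V>c$, then for some $\alpha,\beta$ the rectangle $R=[m(\alpha),M(\alpha)]\times[m(\beta),M(\beta)]$ misses the image of the box under $\nu\mapsto(\nu^\top\alpha,\nu^\top\beta)$. Separation gives $\lambda,\mu$ with
$$\min_{(y,y')\in R}(\lambda y+\mu y')>\sigma(\lambda\alpha+\mu\beta).$$
If $\lambda,\mu\ge0$, this contradicts $m(x)\le h^\top x$. If $\lambda,\mu\le0$, it contradicts $M(x)\ge l^\top x$. Opposite signs contradict (16). Thus $V\le c$, and Lemma 2 applies. ∎

## VI. NUMERICAL EXAMPLE

Consider one node and two arcs, with $u_1+u_2=w$, $|w|\le1$, $|u_1|\le L$ and $|u_2|\le L+1$, where $1\le L\le3$. A contract prescribes the average use of the first arc, and the cost is the deviation
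$$\Psi(u,w)=\big|u_1-(2|w|-1)\big|.$$
The prescribed flow is always feasible, so $\Psi_S=0$.

Let $y_\pm$ be the values of $u_1$ chosen at $w=\pm1$. Cost at most $c$ at the averages $w=\pm1$ requires $y_\pm\ge1-c$. At $w=0$ it requires $(y_++y_-)/2\le c-1$. All three conditions together force $c\ge1$, and $u_1=0$ attains this bound. Thus $\Psi_{ML}=1$.

The two conditions at $w=1$ and $w=0$ give $-L\le y_-\le-3(1-c)$. By Theorem 5, $\Psi_M\ge1-L/3$. The feasible strategy
$$u_1(t)=\frac L3\Big(2w(t)\operatorname{sgn}\int_0^tw(s)\,ds-1\Big)$$
gives $Av_T[u_1]=\frac L3(2|Av_T[w]|-1)$ and attains this bound. Hence
$$\Psi_S=0,\qquad\Psi_M=1-\frac L3,\qquad\Psi_{ML}=1.$$
Here additional capacity reduces the cost only for a controller with memory.

## VII. CONCLUSIONS

For smooth functions on $\mathbb R^d$, with affine substitutions and linear charges allowed, we have found the exact range in which memoryless strategies are min-max optimal under the lim-sup criterion. It consists of the convex functions, the concave functions, and the one-sided functions of a single linear form plus a linear term. Outside this range, a controller with one integrator beats every memoryless strategy for a suitable cost on a six-arc network.

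Two questions remain open. We have not classified individual nonsmooth functions of several variables. Nor do we know a static formula like (15) for general costs that depend on several flow coordinates.
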